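\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xn}{X^\natural}
\newcommand{\Ub}{\bar U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Which Initialization Ranks Can Recover a Planted Matrix?\\
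An Inertia Formula for Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matrix sensing, gradient flow keeps the rank of its initialization at every finite time, yet it can converge to a planted matrix of smaller rank. We determine the initialization ranks from which this is possible. For every linear sensing operator and almost every positive semidefinite matrix of rank $r$, they are exactly $r,r+1,\dots,r+\iota$. Here $\iota$ is the largest number of positive eigenvalues of a linear combination of the sensing matrices that annihilates the planted matrix. Above rank $r+\iota$ every initialization fails, whatever its norm and however small its test error. Recovery with surplus rank always has training error asymptotic to $c/t^2$, and we find the best $c$ for each rank when the planted matrix is identifiable to first order. Using a recent non-oscillation theorem, we also show that a bounded flow with a full-rank initialization always selects a solution of \emph{maximal} rank.
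\end{abstract}

\section{Introduction}

Matrix sensing is a standard model for studying the implicit bias of training algorithms \cite{gunasekar,lmz,arora}. One observes $b=\A(\Xn)$, where $\A$ is linear and $\Xn\in\R^{d\times d}$ is positive semidefinite (PSD) of rank $r<d$. One then runs the gradient flow of $\|\A(UU^\top)-b\|^2$ from some $U_0\in\R^{d\times d}$.

Eftekhari and Zygalakis \cite{ez} observed numerically that the outcome depends on $\rank(U_0)$. They showed that the rank cannot increase along the flow, and gave conditions under which a low-rank initialization leads to $\Xn$. Their argument works because $\Xn$ is the only solution whose rank is at most $\rank(U_0)$. Once there are other solutions of that rank, the argument says nothing, although the flow might still choose $\Xn$. We therefore ask:
\begin{center}
\emph{For a given operator, from which initialization ranks can the flow converge to $\Xn$ at all?}
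\end{center}
There can be an obstruction even when the operator is nearly an isometry.

\begin{example}[\textsc{One missing measurement}]\label{ex:trace}
Let the sensing matrices be an orthonormal basis of the traceless symmetric matrices. The restricted isometry constant on matrices of rank $k$ is then $k/d$, and the PSD solutions are $\Xn+cI$ with $c\ge0$. Every singular initialization near $\Xn$ leads to a singular solution, hence to $\Xn$. On the other hand, the flow has the form $\dot U=-R(t)U$ with $\tr R(t)=0$, so $\det U(t)$ is constant. No invertible initialization leads to $\Xn$. The possible ranks are thus $r,\dots,d-1$.
\end{example}

The example relies on a conserved quantity that is special to this operator. We show that a cutoff exists for every operator, and compute it.

\subsection{Contributions}

Borrowing a term from rigidity theory, call a linear combination $S$ of the sensing matrices a \emph{stress matrix} if $S\Xn=0$.

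\begin{thm}[\textsc{Main result, simplified}]\label{thm:simple}
Fix any linear operator $\A$ and $1\le r<d$. For almost every $W\in\R^{d\times r}$, the following holds for $\Xn=WW^\top$ and every $p\ge r$. Some initialization of rank $p$ leads the flow to $\Xn$ if and only if some stress matrix has at least $p-r$ positive eigenvalues.
\end{thm}

\begin{itemize}[leftmargin=*]
\item The operator is arbitrary. No isometry property or randomness is assumed, so the theorem covers every completion mask and every family of rank-one measurements.
\item The negative half concerns all initializations. There is no exceptional null set and no condition on the norm.
\item Each admissible rank has a best possible speed of recovery, given by an eigenvalue optimization over the stress matrices (Theorem~\ref{thm:rate}).
\item For the Gaussian operator of \cite{ez} with $m$ measurements, the cutoff is $(\frac12+o(1))d$ throughout the range $rd<m=o(d^2)$ (Corollary~\ref{cor:gauss}). The guarantee in \cite{ez} concerns ranks $O(m/(d\log d))$.
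\item At full rank we remove the words ``almost every'': a flow that stays bounded converges to a solution of the largest possible rank (Theorem~\ref{thm:full}).
\end{itemize}

\section{Objective and Assumptions}

Norms of vectors and matrices are Euclidean and Frobenius, and $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ are the eigenvalues of a symmetric matrix $S$. For symmetric $A_1,\dots,A_m\in\R^{d\times d}$, put $\A(X)=(\ip{A_i}{X})_{i\le m}$ and $\A^*(y)=\sum_iy_iA_i$. Let $\Xn=WW^\top$, where $W\in\R^{d\times r}$ has rank $r$ and $1\le r<d$, and let $b=\A(\Xn)$. A \emph{solution} is a PSD matrix $X$ with $\A(X)=b$. For $U\in\R^{d\times d}$ write
\[
X=UU^\top,\qquad e=\A(X)-b,\qquad \rho=\|e\|,\qquad R=\A^*(e),\qquad G(U)=\tfrac14\rho^2 .
\]
The training error $G$ is twice that of \cite{ez}, which only rescales time. We study
\begin{equation}
\dot U=-\nabla G(U)=-RU,\qquad U(0)=U_0. \tag{flow}\label{flow}
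\end{equation}
The flow exists for all $t\ge0$, because $\|U(t)-U_0\|^2\le tG(U_0)$. Moreover, $U(t)=\Phi(t)U_0$, where $\dot\Phi=-R\Phi$ and $\Phi(0)=I$. Hence $\rank U(t)=\rank U_0$.

We say that $U_0$ \emph{recovers} $\Xn$ if $X(t)\to\Xn$. Otherwise the test error $\|X(t)-\Xn\|^2$ is bounded away from zero for all time, by Theorem~\ref{thm:loj}. Our objective is to find the set
\[
\mathcal R:=\{\rank U_0:\ U_0\text{ recovers }\Xn\}.
\]

\begin{defn}[Stress index]
The space of stresses is $\Y:=\{y\in\R^m:\A^*(y)\Xn=0\}$. For $1\le k\le d-r$, let
\[
\mu_k:=\max\{\lambda_k(\A^*(y)):\ y\in\Y,\ \|y\|\le1\}.
\]
The stress index $\iota$ is the number of $k$ with $\mu_k>0$. Equivalently, it is the largest number of positive eigenvalues of a stress matrix.
\end{defn}

Let $T:=\{\xi W^\top+W\xi^\top:\xi\in\R^{d\times r}\}$ be the tangent space at $\Xn$ to the PSD matrices of rank $r$. Then $\Y=\A(T)^\perp$. Injectivity of $\A$ on $T$ means that $\Xn$ is identifiable to first order when its rank is known. We assume it only where stated.

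\section{Main Result}

We have to exclude some degenerate planted matrices.

\begin{assumption}\label{ass}
Let $\Ub\in\R^{d\times d}$ satisfy $\Ub\Ub^\top=\Xn$. (The choice of $\Ub$ is immaterial.)
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Constant rank). The dimension of $\A(T)$ is the largest possible among PSD matrices of rank $r$.
\item (No flat valley). There are no rational number $l>4$, constant $C$ and sequence $U_j\to\Ub$ such that $\sigma_j:=\|U_j-\Ub\|$ is positive and
\begin{equation}\label{eq:valley}
C^{-1}\sigma_j^{\,l}\le G(U_j)\le C\sigma_j^{\,l},\qquad \|\nabla G(U_j)\|\le C\sigma_j^{\,l-1}.
\end{equation}
\end{enumerate}
\end{assumption}

This places no restriction on the operator.

\begin{prop}[\textsc{Genericity}]\label{prop:generic}
For every $\A$ and $r$, Assumption~\ref{ass} holds for $\Xn=WW^\top$ for Lebesgue-almost every $W\in\R^{d\times r}$.
\end{prop}

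\begin{thm}[\textsc{Recovering ranks, main result}]\label{thm:main}
Under Assumption~\ref{ass},
\[
\mathcal R=\{r,r+1,\dots,r+\iota\}.
\]
Each of these ranks is attained with $U_0U_0^\top$ arbitrarily close to $\Xn$.
\end{thm}

Proposition~\ref{prop:generic} and Theorem~\ref{thm:main} give Theorem~\ref{thm:simple}. Below the cutoff, the numbers $\mu_k$ measure the cost of surplus rank.

\begin{thm}[\textsc{Speed of recovery}]\label{thm:rate}
Suppose that Assumption~\ref{ass} holds, and let $1\le k\le\iota$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $U_0$ has rank $r+k$ and recovers $\Xn$, then $t\,e(t)$ converges to a stress $y_*$ with $\lambda_k(\A^*(y_*))\ge\frac12$. Hence
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}t^2G(U(t))=\frac{\|y_*\|^2}{4}\ \ge\ \frac1{16\mu_k^2}.
\end{equation}
\item If $\A$ is injective on $T$, then some recovering $U_0$ of rank $r+k$ attains equality in \eqref{eq:rate}.
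\item If $\A$ is injective on $T$ and $r+k=d$, then every recovering $U_0$ of rank $d$ attains equality. In that case $y_*$ does not depend on $U_0$: it is the stress of least norm with $\A^*(y_*)\succeq\frac12I$ on $\ker\Xn$.
\end{enumerate}
\end{thm}

At full rank, Assumption~\ref{ass} can be dropped. The next theorem is the only one that uses the recent preprint \cite{nonosc}, which proves the finiteness conjecture for gradient trajectories (see Theorem~\ref{thm:nonosc}).

\begin{thm}[\textsc{Full rank selects maximal rank}]\label{thm:full}
Let $\A$ and $\Xn$ be arbitrary, and let $U_0$ be invertible. Either $\|U(t)\|\to\infty$, or $X(t)$ converges to a solution whose range contains the range of every solution.

If $\Xn$ is the only solution, every invertible $U_0$ recovers it. If $\A$ is injective on $T$ and there is another solution, no invertible $U_0$ does.
\end{thm}

\begin{remark}[\textsc{Proof outline}]
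To bound the rank, we show that $tR(t)$ converges to a stress matrix along any recovering trajectory with surplus rank. In logarithmic time, \eqref{flow} is then asymptotically a linear system with constant coefficients, and each direction that decays needs a positive eigenvalue.

Existence is proved by a topological argument. Take a stress matrix that is positive definite on a $k$-dimensional subspace $P\subset\ker\Xn$. Add a small rank-$k$ matrix to $\Xn$, in all possible orientations. By degree theory, at each time one of the resulting trajectories has its surplus part supported in $P$. A limit of these trajectories recovers $\Xn$.
\end{remark}

\begin{remark}[\textsc{Genericity is needed}]
Let $d=3$, $\A(X)=(X_{11},\,X_{22}+2X_{13},\,X_{33})$ and $\Xn=\diag(0,0,1)$. The stress matrices are the multiples of $\diag(1,0,0)$, so $r+\iota=2$. But $\Xn$ is the only solution, so $3\in\mathcal R$ by Theorem~\ref{thm:full}.
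\end{remark}

\begin{remark}[\textsc{Restarts}]
The algorithm of \cite{ez} restarts when the training error falls quickly. Theorem~\ref{thm:rate} gives an asymptotic meaning to ``too quickly''. Since $\mu_k\le\|\A\|_{\mathrm{op}}/\sqrt k$, a run of rank $r+k$ with $\liminf t^2G<k/(16\|\A\|_{\mathrm{op}}^2)$ does not recover a planted matrix that satisfies Assumption~\ref{ass}.
\end{remark}

\begin{remark}[\textsc{Scope}]
Theorem~\ref{thm:main} says when recovery is possible. It does not say that a random initialization of an admissible rank succeeds. All our results concern noiseless data and continuous time.
\end{remark}

\section{Related Work}

The closest earlier result is a sufficient condition, \cite[Theorem~3.2]{ez}.

\begin{thm}[\textsc{Earlier result, simplified}]
Suppose that $\rank U_0=p\ge r$ and that $\A$ has the restricted injectivity property of order $2p$. Under a constraint qualification, and if the initial norm and error are small enough, the flow converges to $\Xn$, up to an infinitesimal error in the sense of \cite{ez}.
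\end{thm}

Landscape theorems remove the need for a good initialization, under restricted isometry \cite{bns,zhang} or weaker conditions \cite{mcrae}. These conditions also force $\Xn$ to be the only solution of rank at most $p$. For some operators it is the only solution of any rank \cite{geyer}. Without uniqueness, small initializations bring the iterates close to $\Xn$ for a period of time \cite{lmz,stoger}, which leaves exact convergence undecided. For Gaussian operators and random initializations, Martin, Biroli and Bach \cite{mbb26} conjecture a threshold for exact recovery in a high-dimensional limit. We know of no earlier necessary and sufficient condition on the initialization rank for a general operator.

Surplus rank is known to slow convergence down. Sublinear upper bounds appear in \cite{zhuo}, a lower bound of order $t^{-2}$ in \cite{xiong}, and rates for a population loss in \cite{mbb24}. Theorem~\ref{thm:rate} holds for arbitrary operators and identifies the optimal constant. For diagonal problems, Theorem~\ref{thm:full} reflects the known fact that the limit minimizes an entropy-like divergence \cite{gunasekar,woodworth}. That description relies on commutativity.

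Stress matrices come from rigidity theory \cite{connelly} and were brought to matrix completion in \cite{singer,laurent}. Gortler and Thurston \cite{gt} proved that a generic universally rigid framework has a PSD stress matrix of maximal rank. That is a static counterpart of the case $\iota=d-r$. Theorem~\ref{thm:main} gives a dynamical meaning to the inertia of indefinite stress matrices as well. The positive inertia of combinations of quadratic forms also governs the topology of their common zeros \cite{agrachev}. Our main analytic tool is the proof of Thom's gradient conjecture \cite{kmp}. The proof of Proposition~\ref{prop:generic} is modeled on the genericity of Verdier's condition (w) \cite{verdier}.

\section{The Cutoff for Three Operators}

The first two examples are stated for almost every planted matrix.

\paragraph{One missing measurement.}
In Example~\ref{ex:trace}, the stress matrices are the traceless matrices supported on $\ker\Xn$. Put $n=d-r$. If such a matrix has unit norm and $\lambda_k>0$, then $k<n$ and $k\lambda_k^2+k^2\lambda_k^2/(n-k)\le1$. Equality is attained, so $\iota=n-1$ and $\mu_k^2=(n-k)/(kn)$. The fastest recovery from rank $r+k$ therefore has
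\[
G(U(t))\sim\frac{kn}{16(n-k)}\,t^{-2}.
\]

\paragraph{Matrix completion.}
Suppose that a mask misses an entire principal $s\times s$ block. Every stress matrix vanishes, as a quadratic form, on the span of $\range\Xn$ and the $s$ corresponding coordinate vectors. This span has dimension $\min(d,r+s)$. Hence no initialization of rank above $\max(r,d-s)$ recovers $\Xn$. In particular, one unobserved diagonal entry rules out all full-rank initializations.

\paragraph{Gaussian measurements.}
Here the planted matrix can be arbitrary.

\begin{cor}\label{cor:gauss}
Let $\Xn$ be a deterministic PSD matrix of rank $r$, and let the upper triangular entries of the $A_i$ be independent standard Gaussians. If $d\to\infty$ with $rd<m=o(d^2)$, then $\mathcal R$ is almost surely an interval, and $(\max\mathcal R)/d\to\frac12$ in probability.
\end{cor}

\begin{thebibliography}{99}\small
\bibitem{gunasekar} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
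\bibitem{lmz} Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
\bibitem{arora} S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
\bibitem{ez} A. Eftekhari, K. Zygalakis. Limitations of implicit bias in matrix sensing: initialization rank matters. arXiv:2008.12091.
\bibitem{nonosc} Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513. See also: Non-oscillation of gradient trajectories for definable potentials. Preprint, arXiv:2612.33902.
\bibitem{bns} S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. NeurIPS, 2016.
\bibitem{zhang} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.
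\bibitem{mcrae} A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636. See also arXiv:2609.06146.
\bibitem{geyer} K. Geyer, A. Kyrillidis, A. Kalev. Implicit regularization and solution uniqueness in over-parameterized matrix sensing. arXiv:1806.02046.
\bibitem{stoger} D. St\"oger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
\bibitem{mbb26} S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
\bibitem{zhuo} J. Zhuo, J. Kwon, N. Ho, C. Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. arXiv:2102.02756.
\bibitem{xiong} N. Xiong, L. Ding, S. S. Du. How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769.
\bibitem{mbb24} S. Martin, F. Bach, G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. arXiv:2311.03794.
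\bibitem{woodworth} B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
\bibitem{connelly} R. Connelly. Rigidity and energy. Invent. Math. 66, 1982.
\bibitem{singer} A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. arXiv:0902.3846.
\bibitem{laurent} M. Laurent, A. Varvitsiotis. Positive semidefinite matrix completion, universal rigidity and the strong Arnold property. arXiv:1301.6616.
\bibitem{gt} S. J. Gortler, D. P. Thurston. Characterizing the universal rigidity of generic frameworks. Discrete Comput. Geom. 51, 2014.
\bibitem{agrachev} A. Agrachev, A. Lerario. Systems of quadratic inequalities. Proc. London Math. Soc. 105, 2012.
\bibitem{kmp} K. Kurdyka, T. Mostowski, A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152, 2000.
\bibitem{verdier} J.-L. Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. Invent. Math. 36, 1976.
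\bibitem{dries} L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
\bibitem{pawlucki} W. Paw{\l}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. 32, 1984.
\bibitem{agz} G. Anderson, A. Guionnet, O. Zeitouni. An Introduction to Random Matrices. Cambridge University Press, 2010.
\end{thebibliography}

\appendix

\section{Geometry Near the Planted Matrix}\label{app:geom}

Positive constants $c,C$ may change from line to line. Fix $\Ub\in\R^{d\times d}$ with $\Ub\Ub^\top=\Xn$, and put $\Delta=U-\Ub$ and $\sigma=\|\Delta\|$. Define $J_U(\xi)=\A(\xi U^\top)$ and $J=J_{\Ub}$. Then $J_U^*(y)=\A^*(y)U$, so $\ker J^*=\Y$. Let $\Pi$ be the orthogonal projection onto $\Y$, and let $e^\perp=e-\Pi e$. Expanding $UU^\top$ gives $e=2J\Delta+\A(\Delta\Delta^\top)$. Since $\Pi J=0$ and $J^*$ is injective on $\Y^\perp$,
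\begin{equation}\label{eq:proj}
\Pi e=\Pi\A(\Delta\Delta^\top),\qquad \|e^\perp\|\le C\|R\Ub\|.
\end{equation}
The same expansion gives $\ip{\nabla G}{\Delta}=\rho^2-\ip{e^\perp}{J\Delta}$ and $\|J\Delta\|\le C(\rho+\sigma^2)$. Hence
\begin{equation}\label{eq:euler}
|\ip{\nabla G}{\Delta}-4G|\le C\|e^\perp\|(\rho+\sigma^2).
\end{equation}
This is an approximate form of Euler's identity for a homogeneous quartic.

We use two results on analytic gradient flows. The first is classical; see \cite[Sections 0--1]{kmp}.

\begin{thm}[\textsc{{\L}ojasiewicz}]\label{thm:loj}
If a trajectory of \eqref{flow} has an accumulation point, it converges to that point. Moreover, for each neighborhood $\V$ of $\Xn$ there are a neighborhood $\V'$, an exponent $\vartheta\in(\frac12,1)$ and a constant $C$ such that every trajectory with $X(0)\in\V'$ satisfies, for all $t>0$,
\begin{equation}\label{eq:loj}
X(t)\in\V,\qquad G(U(t))\le Ct^{-1/(2\vartheta-1)},\qquad \int_t^\infty\|\dot X\|\le C\,G(U(t))^{1-\vartheta}.
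\end{equation}
\end{thm}

The bounds \eqref{eq:loj} follow by integrating the gradient inequality $\|\nabla G\|\ge cG^\vartheta$, which holds near the compact set $\{U:UU^\top=\Xn\}$.

\begin{thm}[{\cite[main theorem and Proposition 6.2]{kmp}}]\label{thm:kmp}
Let $f$ be real analytic, and let $x(t)\to\bar x$ be a nonconstant solution of $\dot x=-\nabla f(x)$. Then $(x(t)-\bar x)/\|x(t)-\bar x\|$ converges. Also, for some rational $l>0$, the ratio $(f(x(t))-f(\bar x))/\|x(t)-\bar x\|^l$ stays between two positive constants for large $t$.
\end{thm}

We also need a standard fact of Perron type, whose short proof we include.

\begin{lem}[\textsc{Decaying solutions}]\label{lem:perron}
Let $M(s)$ be continuous and converge to a symmetric matrix $\bar M$ that has exactly $j$ eigenvalues in $[\nu,\infty)$. The solutions of $v'=-M(s)v$ with $\|v(s)\|=O(\exp(-\nu s))$ form a space of dimension at most $j$.
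\end{lem}

\begin{proof}
Choose $\nu'<\nu$ larger than the remaining eigenvalues. Split $v=v_++v_-$, where $v_+$ lies in the span of the top $j$ eigenvectors of $\bar M$ and $v_-$ is orthogonal to it. Let $\phi=\|v_-\|^2-\|v_+\|^2$. There is $s_0$, independent of the solution, such that for $s\ge s_0$
\[
\phi'+2\nu'\phi\ge2\ip{v_-}{(\nu'I-\bar M)v_-}+2\ip{v_+}{(\bar M-\nu'I)v_+}-2\|M-\bar M\|\|v\|^2\ge0 .
\]
Any space of solutions of dimension above $j$ contains a nonzero $v$ with $v_+(s_0)=0$. For this solution, $\|v\|^2\ge\phi\ge c\exp(-2\nu's)$.
\end{proof}

\section{Proof of Proposition \ref{prop:generic}}

The space $\A(T)$ is the image of $\xi\mapsto\A(\xi W^\top)$. So part (i) of Assumption~\ref{ass} holds outside a proper algebraic set of matrices $W$.

For part (ii) we use semialgebraic choice and cell decomposition \cite{dries}, and Puiseux's theorem with parameters \cite{pawlucki} in the following form. Let $\psi$ be a bounded semialgebraic map on $\mathcal O\times(0,s_0)$, with $\mathcal O$ open and nonempty. Then there is an integer $N\ge1$ such that $\psi(W,s^N)$ extends analytically to a neighborhood of $(W,0)$, for all $W$ in a dense open subset of $\mathcal O$. At such $W$,
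\begin{equation}\label{eq:puiseux}
\partial_W\psi=O(1),\qquad s\,\partial_s\psi\to0\qquad(s\to0).
\end{equation}

Write $G_W$ for the training error with planted matrix $WW^\top$, and take $\Ub=[W,0]$. Fix a rational $l>4$ and an integer $C$. The set $\mathcal E$ of those $W$ that admit a sequence as in \eqref{eq:valley} is semialgebraic. There are countably many pairs $(l,C)$, and a semialgebraic set without interior is null. It therefore suffices to show that $\mathcal E$ has no interior.

Suppose that it does. For $W\in\mathcal E$, the distances $\sigma$ at which \eqref{eq:valley} can be satisfied form a semialgebraic set accumulating at $0$. This set contains an interval $(0,s_0(W))$. We may choose $s_0(W)$ semialgebraically, and then replace it by a constant $s_0$ on a smaller open set $\mathcal O\subset\mathcal E$. By semialgebraic choice there is a unit matrix $\theta(W,s)$ such that $U=[W,0]+s\theta$ satisfies \eqref{eq:valley} on $\mathcal O\times(0,s_0)$. Thus
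\begin{equation}\label{eq:family}
G_W\bigl([W,0]+s\theta(W,s)\bigr)=s^lh(W,s),\qquad C^{-1}\le h\le C,\qquad \|\nabla G_W(U)\|\le Cs^{l-1}.
\end{equation}
Fix $W$ at which \eqref{eq:puiseux} holds for $\psi=(\theta,h)$. Applying $s\partial_s$ to the identity in \eqref{eq:family} gives
\[
\ip{\nabla G}{s\theta+s^2\partial_s\theta}=lG+s^{l+1}\partial_sh .
\]
Since $\Delta=s\theta$, this says that
\begin{equation}\label{eq:l}
\ip{\nabla G}{\Delta}=(l+o(1))G .
\end{equation}
Differentiating the same identity in $W$, in a direction $\xi$, gives
\[
\ip{\nabla G}{[\xi,0]+s\,\partial_W\theta[\xi]}-\ip{RW}{\xi}=s^l\,\partial_Wh[\xi].
\]
Hence $\|R\Ub\|=\|RW\|=O(s^{l-1})$. Also $\rho=O(s^{l/2})=O(s^2)$. Now \eqref{eq:proj} and \eqref{eq:euler} yield
\[
\ip{\nabla G}{\Delta}=4G+O(s^{l+1})=(4+o(1))G .
\]
This contradicts \eqref{eq:l}, because $l>4$. \qed

\section{Proof of Theorem \ref{thm:main}}

The theorem follows from two lemmas, proved in the next two sections.

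\begin{lem}[\textsc{The residual becomes a stress}]\label{lem:upper}
Suppose that Assumption~\ref{ass}(ii) holds, and that $U_0$ has rank $r+k>r$ and recovers $\Xn$. Then $U(t)$ converges to some $\Ub$, with $\|U(t)-\Ub\|^2=O(1/t)$. Moreover, $t\,e(t)$ converges to some $y_*\in\Y$ with $\lambda_k(\A^*(y_*))\ge\frac12$.
\end{lem}

\begin{lem}[\textsc{A stress yields a trajectory}]\label{lem:lower}
Suppose that Assumption~\ref{ass}(i) holds and $\mu_k>0$. Then there are recovering initializations of rank $r+k$ with $U_0U_0^\top$ arbitrarily close to $\Xn$.
\end{lem}

The matrices of rank below $r$ form a closed set that the flow does not leave, so these ranks are not in $\mathcal R$. A constant trajectory shows that $r\in\mathcal R$. For $k\ge1$, Lemma~\ref{lem:upper} shows that $r+k\in\mathcal R$ implies $\mu_k>0$, and Lemma~\ref{lem:lower} gives the converse. Since $\mu_k$ is nonincreasing in $k$, the condition $\mu_k>0$ is equivalent to $k\le\iota$. \qed

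\section{Proof of Lemma \ref{lem:upper}}

The trajectory is bounded, so by Theorem~\ref{thm:loj} it converges to some $\Ub$ with $\Ub\Ub^\top=\Xn$. It is nonconstant, because $\rank U(t)>r$. Hence $\rho$ and $\sigma$ are positive at all times. We use the notation of Appendix~\ref{app:geom}.

\emph{Step 1: $\|e^\perp\|=o(\rho)$.} We have $\dot e=-Ke$, where $K=2J_UJ_U^*$ converges to the PSD matrix $2JJ^*$ with kernel $\Y$. Put $y=e/\rho$ and $w=\|\Pi y\|^2$. Then $\Pi K\to0$ and $\ip{y}{Ky}\ge c(1-w)-o(1)$, so
\[
\dot w=2w\ip{y}{Ky}-2\ip{\Pi y}{Ky}\ge 2c\,w(1-w)-o(1).
\]
For each small $\delta>0$, at late times $\dot w$ is bounded below by a positive constant whenever $w\in[\delta,1-\delta]$. Therefore either $w\to0$ or $w\to1$.

If $w\to0$, then $\dot\rho=-\ip{y}{Ky}\rho\le-c\rho$ eventually, so $\int_0^\infty\|R\|<\infty$. By Gr\"onwall's inequality, $\Phi(t)$ and $\Phi(t)^{-1}$ are bounded. This forces $\rank\Ub=\rank U_0$, a contradiction. Hence $w\to1$.

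\emph{Step 2: the exponent is $4$.} By Theorem~\ref{thm:kmp}, $\Delta/\sigma$ converges to some $\theta$, and $c\sigma^l\le G\le C\sigma^l$ for a rational $l$. Step 1 and \eqref{eq:proj} give
\begin{equation}\label{eq:z}
e/\sigma^2\to z:=\Pi\A(\theta\theta^\top)\in\Y .
\end{equation}
In particular $l\ge4$. Suppose that $l>4$. Assumption~\ref{ass}(ii) then forces $\sigma\|\nabla G\|/G\to\infty$ along the trajectory. Since $|\dot\sigma|\le\|\nabla G\|$, at late times
\[
\ddt\log\frac{G}{\sigma^{l+1}}\le-\frac{\|\nabla G\|^2}{G}+(l+1)\frac{\|\nabla G\|}{\sigma}\le0 .
\]
This contradicts $G/\sigma^{l+1}\ge c/\sigma\to\infty$. Hence $l=4$, and $z\ne0$.

\emph{Step 3: the rate.} By \eqref{eq:euler}, Step 1 and \eqref{eq:z},
\[
\ddt\sigma^{-2}=\frac{2\ip{\nabla G}{\Delta}}{\sigma^4}\to2\|z\|^2 .
\]
So $t\sigma^2\to1/(2\|z\|^2)$ and $t\,e(t)\to y_*:=z/(2\|z\|^2)$.

\emph{Step 4: counting eigenvalues.} Use the time $s=\log t$. For each $u\in\ker\Ub$, the vector $v=U(t)u$ solves $\mathrm dv/\mathrm ds=-tR(t)\,v$, and $tR(t)\to\A^*(y_*)$. Moreover, $\|v\|\le\sigma\|u\|=O(\exp(-s/2))$. These solutions form a space of dimension at least $\dim\ker\Ub-\dim\ker U_0=k$. By Lemma~\ref{lem:perron}, $\A^*(y_*)$ has at least $k$ eigenvalues in $[\frac12,\infty)$. \qed

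\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

The matrix $X$ obeys the closed equation $\dot X=-RX-XR$, so it suffices to specify $X(0)$.

\emph{Step 1: coordinates.} Put $n=d-r$. Choose an orthonormal basis in which $\Xn=\diag(\Lambda,0)$ with $\Lambda\succ0$. For a PSD matrix $X$ near $\Xn$, define
\[
x=\begin{pmatrix}X_{11}-\Lambda&X_{12}\\X_{21}&0\end{pmatrix}\in T,\qquad
L=X_{21}X_{11}^{-1},\qquad Z=X_{22}-LX_{12}\succeq0 .
\]
Let $\hat Z=\diag(0,Z)$ and $\zeta=\tr Z$. Then $\rank X=r+\rank Z$ and
\begin{equation}\label{eq:coords}
X-\Xn=x+\hat Z+O(\|x\|^2).
\end{equation}
With $N=[-L,I]$ we have $Z=NXN^\top$, $NX=[0,Z]$ and $\dot NXN^\top=0$. Therefore
\begin{equation}\label{eq:schur}
\dot Z=-HZ-ZH^\top,\qquad H:=R_{22}-LR_{12}.
\end{equation}

\emph{Step 2: a slice that contains no other solution.} Write $\mu=\mu_k$, and let $y^\circ$ attain the maximum that defines it. Then $\A^*(y^\circ)=\diag(0,S)$, and $S\succeq\mu I$ on some $k$-dimensional subspace $P\subset\R^n$. Let $\pi$ be the orthogonal projection of $T$ onto $T_0:=T\cap\ker\A$. Consider the conditions
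\begin{equation}\label{eq:slice}
\pi x=0,\qquad \range Z\subset P .
\end{equation}
The operator $\A$ is injective on $\ker\pi$. So, for $X$ near $\Xn$, the first condition and \eqref{eq:coords} imply
\begin{equation}\label{eq:x}
\|x\|\le C(\rho+\zeta).
\end{equation}
If both conditions hold, then also
\begin{equation}\label{eq:sep}
\rho\ge\ip{y^\circ}{e}=\ip{S}{Z}+O(\|x\|^2)\ge\mu\zeta-C(\rho+\zeta)^2 .
\end{equation}
Let $\V$ be a closed ball around $\Xn$, as small as we wish, on which these estimates hold and $C\zeta<\mu$. Setting $\rho=0$ shows that $\Xn$ is the only solution in $\V$ that satisfies \eqref{eq:slice}. Take $\V'$ from Theorem~\ref{thm:loj}.

\emph{Step 3: a compact family of initializations.} By Assumption~\ref{ass}(i), the restriction of $\A$ to the manifold of rank-$r$ PSD matrices has constant rank near $\Xn$. The nearby solutions of rank $r$ thus form a submanifold with tangent space $T_0$ at $\Xn$. Parametrize it as $Y(u)$ by $u=\pi x$. Let $B\subset T_0$ be a closed ball around $0$, of radius $\delta$, such that $Y(B)$ lies in the interior of $\V'$. If $T_0=0$, then $B$ is a point and has empty boundary.

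Let $Z_0=\varepsilon\diag(I_k,0)\in\R^{n\times n}$. For $(u,O)\in B\times SO(n)$, start the flow at
\[
X(0)=Y(u)+\diag(0,OZ_0O^\top).
\]
This matrix has rank $r+k$ and training error $O(\varepsilon^2)$. Fix $\varepsilon>0$ so small that, by \eqref{eq:loj}, all these trajectories start in $\V'$ and satisfy $\|\pi x(t)-u\|<\delta$ for all $t$.

\emph{Step 4: at each time, some trajectory meets the slice.} Let $\dot\Psi=-H\Psi$ with $\Psi(0)=O$. By \eqref{eq:schur}, $Z(t)=\Psi(t)Z_0\Psi(t)^\top$. Apply the Gram--Schmidt process to the columns of $\Psi(t)$ to obtain $Q(t)\in SO(n)$. The first $k$ columns of $Q(t)$ span $\range Z(t)$. The maps
\[
f_t:B\times SO(n)\to T_0\times SO(n),\qquad f_t(u,O)=(\pi x(t),Q(t)),
\]
are jointly continuous in $(t,u,O)$, and $f_0$ is the inclusion. By Step 3, $f_t(\partial B\times SO(n))$ never meets $\{0\}\times SO(n)$.

Choose $O^\circ\in SO(n)$ whose first $k$ columns span $P$. By homotopy invariance, the Brouwer degree of $f_t$ at $(0,O^\circ)$ equals one for every $t$. So for each integer $j\ge1$ there are parameters $(u_j,O_j)$ whose trajectory $X_j$ satisfies \eqref{eq:slice} at time $j$.

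\emph{Step 5: passing to the limit.} Along a subsequence, $(u_j,O_j)$ converges. Let $X$ be the trajectory with the limiting parameters. It belongs to our family, so it has rank exactly $r+k$. By \eqref{eq:loj} it converges to a solution $\bar X\in\V$. For $t\le j$,
\[
\|X_j(j)-\bar X\|\le\|X_j(j)-X_j(t)\|+\|X_j(t)-X(t)\|+\|X(t)-\bar X\| .
\]
By \eqref{eq:loj}, the first and last terms are small for large $t$, uniformly in $j$. For fixed $t$ the middle term tends to zero. Hence $X_j(j)\to\bar X$. The conditions \eqref{eq:slice} are closed, so $\bar X$ satisfies them. Step 2 now gives $\bar X=\Xn$. \qed

\section{Proof of Theorem \ref{thm:rate}}

Part (a) follows from Lemma~\ref{lem:upper}, since $\frac12\le\lambda_k(\A^*(y_*))\le\mu_k\|y_*\|$.

For (b) and (c) we keep the notation of Appendix~\ref{app:lower}. Now $T_0=0$, so \eqref{eq:x} holds throughout $\V$. Write $X=W_1W_1^\top+\hat Z$, where
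\[
W_1=\begin{pmatrix}I\\L\end{pmatrix}X_{11}^{1/2},\qquad W=\begin{pmatrix}\Lambda^{1/2}\\0\end{pmatrix},\qquad D:=W_1-W=O(\|x\|).
\]
Put $a=\ip{R}{\hat Z}$ and $\beta=\|RW_1\|$, and note that $|a|\le C\rho\zeta$. We claim that, when $\zeta>0$,
\begin{equation}\label{eq:three}
\|\nabla G\|^2\ge\beta^2+\frac{a^2}{\zeta},\qquad
|\rho^2-a|\le C\bigl(\beta\|x\|+\rho\|x\|^2\bigr),\qquad
\dot\zeta=-2a+O(\rho\|x\|\zeta).
\end{equation}
The first bound is the Cauchy--Schwarz inequality applied to $\|\nabla G\|^2=\beta^2+\|R\hat Z^{1/2}\|^2$. The second follows from $\rho^2=\ip{R}{X-\Xn}=a+2\ip{RW_1}{D}-\ip{R}{DD^\top}$. The third is the trace of \eqref{eq:schur}.

\emph{The limit of $\rho/\zeta$.} Consider any recovering trajectory of rank $r+k$. By Lemma~\ref{lem:upper}, $t\rho\to\|y_*\|$ and $t\beta\to\|\A^*(y_*)W\|=0$. The last $n$ rows of $\Ub$ vanish, so $\zeta\le\tr X_{22}\le\sigma^2=O(1/t)$. Then $\|x\|=O(1/t)$ by \eqref{eq:x}. Now \eqref{eq:three} gives $t^2\dot\zeta\to-2\|y_*\|^2$. Integrating from $t$ to $\infty$, we get $t\zeta\to2\|y_*\|^2$, and so
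\[
\rho/\zeta\to\frac1{2\|y_*\|}.
\]
Equality in \eqref{eq:rate} therefore holds as soon as
\begin{equation}\label{eq:goal}
\liminf_{t\to\infty}\rho/\zeta\ge\mu .
\end{equation}

\emph{Proof of (c).} Here $P=\R^n$, so \eqref{eq:sep} holds at all late times. Since $(\rho+\zeta)^2/\zeta\to0$, it gives \eqref{eq:goal}. Thus $\|y_*\|=1/(2\mu)$. This is the least norm on the closed convex set of stresses with $\A^*(y)\succeq\frac12I$ on $\ker\Xn$. By (a), $y_*$ belongs to that set, so it is the unique minimizer.

\emph{Proof of (b).} We show that $\rho/\zeta$ is almost nonincreasing. In $\V$, as long as $\rho,\zeta>0$, we have $\dot\rho/\rho=-2\|\nabla G\|^2/\rho^2$. So \eqref{eq:three} and \eqref{eq:x} give
\begin{align*}
\ddt\log\frac\rho\zeta
&\le-\frac{2\beta^2}{\rho^2}+\frac{2a(\rho^2-a)}{\zeta\rho^2}+C\rho\|x\|\\
&\le-\frac{2\beta^2}{\rho^2}+C\frac\beta\rho\|x\|+C\|x\|^2+C\rho\|x\|
\ \le\ C(\rho+\zeta)^2 .
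\end{align*}
Let $F=\max(\rho/\zeta,\mu/2)$. Where $F>\mu/2$ we have $\zeta\le2\rho/\mu$. Hence $\ddt\log F\le C\rho^2$ almost everywhere.

Apply this to the trajectories $X_j$ of Appendix~\ref{app:lower}. They have $\zeta>0$. They also have $\rho>0$ on $[0,j]$, because $X_j(j)\ne\Xn$ satisfies \eqref{eq:slice}. Since $1/(2\vartheta-1)>1$, the bound \eqref{eq:loj} provides a function $\omega(t)\to0$, independent of $j$, such that
\[
F_j(t)\ge F_j(j)\exp(-\omega(t)),\qquad 0<t\le j .
\]
As $X_j(j)\to\Xn$, inequality \eqref{eq:sep} gives $\liminf_jF_j(j)\ge\mu$. Letting $j\to\infty$, we find that the limiting trajectory satisfies $F(t)\ge\mu\exp(-\omega(t))$. This implies \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:full}}

The following statement is the semialgebraic case of the finiteness conjecture of \cite[Section 2]{kmp}.

\begin{thm}[\textsc{Non-oscillation} \cite{nonosc}]\label{thm:nonosc}
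Let $x(t)$ be a convergent trajectory of the gradient flow of a real analytic function. For every semialgebraic set $E$, the set $\{t\ge0:x(t)\in E\}$ has finitely many connected components.
\end{thm}

It follows that $h(x(t))$ is eventually $C^1$ and monotone, for every semialgebraic function $h$. Indeed, partition the space into finitely many semialgebraic $C^1$ cells on which $h$ is $C^1$ \cite{dries}. The trajectory eventually stays in one cell. There $\ddt h(x(t))$ is a semialgebraic function of $x(t)$, so its sign is eventually constant.

Suppose that $\|U(t)\|\not\to\infty$. By Theorem~\ref{thm:loj}, $U(t)$ converges. Write $\bar X=\lim X(t)$. Choose an eigendecomposition $UU^\top=Q\diag(\lambda_i)Q^\top$ semialgebraically in $U$. Along the trajectory all $\lambda_i$ are positive. After some time $t_0$, the $\lambda_i$ and the entries of $Q$ are $C^1$, bounded and monotone. In particular $Q$ converges, and $\Omega:=Q^\top\dot Q$ is absolutely integrable.

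Put $\tilde R=Q^\top RQ$. As in \cite{arora,ez}, writing $\dot X=-RX-XR$ in this moving basis gives
\[
\tilde R_{ii}=-\tfrac12\,\ddt\log\lambda_i,\qquad
\tilde R_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,\Omega_{ij}\quad(i\ne j).
\]
Let $\mathcal I=\{i:\lambda_i\to0\}$. For $i\in\mathcal I$, the entry $\tilde R_{ii}$ is nonnegative and has infinite integral. All other entries of $\tilde R$ are absolutely integrable.

Let $Y$ be any solution, and let $q_i$ be the columns of $Q$. Since $\rho^2=\ip{R}{X-Y}$,
\[
\rho^2+\ip{\tilde R}{Q^\top YQ}=\ip{R}{X}=-\tfrac12\,\ddt\tr X .
\]
Integrating, and removing the absolutely integrable terms, we obtain
\[
\int_{t_0}^\infty\Bigl(\rho^2+\sum_{i\in\mathcal I}\tilde R_{ii}\;q_i^\top Yq_i\Bigr)\,\mathrm dt<\infty .
\]
Every term is nonnegative. So the limit of $\rho$ is zero, and $\bar X$ is a solution. Likewise the limit of $q_i^\top Yq_i$ is zero for each $i\in\mathcal I$. The limits of these $q_i$ span $\ker\bar X$, and $Y$ is PSD. Hence $\ker\bar X\subset\ker Y$, which proves the first claim.

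If $\Xn$ is the only solution, then $\ker\A$ contains no nonzero PSD matrix. So $G$ is coercive, the trajectory is bounded, and $\bar X=\Xn$. Conversely, suppose that an invertible $U_0$ recovers $\Xn$. Then every solution $Y$ has its range in that of $\Xn$, so $Y-\Xn\in T\cap\ker\A$. If $\A$ is injective on $T$, this gives $Y=\Xn$. \qed

\section{Proof of Corollary \ref{cor:gauss}}

Let $g$ be an invertible matrix. The substitution $U\mapsto gU$ changes distances and gradient norms by bounded factors. So Assumption~\ref{ass} holds for the pair $(\A,\,g\Xn g^\top)$ if and only if it holds for $(\A(g\cdot g^\top),\,\Xn)$. By Proposition~\ref{prop:generic} and Fubini's theorem, there is a fixed $g$ for which the first pair satisfies it almost surely. The laws of $\A$ and $\A(g\cdot g^\top)$ both have positive densities. Hence $(\A,\Xn)$ satisfies the assumption almost surely, and $\mathcal R=\{r,\dots,r+\iota\}$.

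For a unit vector $y\in\R^m$, let $\delta(y)$ be the Wasserstein-$2$ distance between the empirical spectral distribution of $\A^*(y)/\sqrt d$ and the semicircle law. We use standard facts from \cite{agz}. The matrix $\A^*(y)$ has the same law as $A_1$. By Wigner's theorem and the convergence of second moments, $\delta(y)\to0$ in probability. By the Hoffman--Wielandt inequality, $\delta(y)$ is a $(1/d)$-Lipschitz function of $\A^*(y)$. Gaussian concentration then gives, for fixed $\epsilon\in(0,1)$ and large $d$,
\[
\Pr[\delta(y)>\epsilon]\le\exp(-c\epsilon^2d^2).
\]
The unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^m=\exp(o(d^2))$ points. Also $\|\A\|_{\mathrm{op}}\le2d$ with probability tending to one. A union bound shows that $\sup_y\delta(y)\le3\epsilon$ with probability tending to one.

Thus, uniformly over $y\ne0$, the matrix $\A^*(y)$ has $(\frac12+o(1))d$ positive eigenvalues. Since $m>rd\ge\dim T$, there is a nonzero stress. Therefore $\iota/d\to\frac12$ in probability. Finally, $r<m/d=o(d)$. \qed

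\end{document}
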